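# Optimal Bayesian Decisions for Rank Aggregation under the Cayley Distance: A Sharp Threshold and Two Computational Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian rank aggregation for Mallows' model with the Cayley distance. The ground truth is a uniformly random ranking of $m$ alternatives, the $n$ votes are drawn from the model, and the dispersion $\varphi\in(0,1)$ is fixed. Let $\theta=1/\varphi$ and $h=\theta\ln\theta-\theta+1$. We prove a sharp threshold at $n=m/h$: below it every rule misses even the top alternative with high probability, and above it the posterior concentrates on the ground truth. We give a polynomial-time algorithm that finds the ground truth from $(1+\epsilon)m\ln m/h$ votes.

We also prove lower bounds for two restricted classes of algorithms. For $C\ln m\le n\le m^{2-\epsilon}$, every Markov chain that samples the posterior by transpositions has worst-start mixing time $e^{\Omega(\min\{n,m\})}$ with high probability. For $n\le cm\ln m$, no sum of functions of $m^{1-\epsilon}$ votes each separates the model from its Hamming analogue, in which the top alternative cannot be found.

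## 1 INTRODUCTION

When votes are noisy observations of a true ranking, the best joint decision is the one that minimizes the expected loss under the posterior (Azari Soufiani et al., 2014). Such a decision makes full use of the votes, but it is defined by a sum over $m!$ rankings. In practice the sum is estimated by Markov chain Monte Carlo (MCMC), for a variety of distances between rankings (Vitelli et al., 2018).

Hughes, Hwang and Xia (2015) asked whether optimal Bayesian decisions can be computed efficiently across a wide range of rank aggregation problems, and they bounded mixing times for two models based on the Kendall-tau distance. They also pointed to a case that they left unresolved. The *Cayley distance* is the number of swaps of arbitrary pairs needed to turn one ranking into another. Diaconis and Hanlon (1992) analyzed a Metropolis chain that generates votes from the corresponding model, but it was not known whether the posterior could be sampled in a similar way.

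Worst-case hardness does not settle such questions, because Bayesian decisions are optimal on average over data from the model. We therefore ask:

*When the votes do come from the model, can efficient algorithms, and MCMC in particular, make decisions as good as the optimal Bayesian ones?*

**Our contributions.** We study this question for the Cayley model with a uniform prior and any fixed dispersion. With $\theta$ and $h$ as above, we prove the following as $m\to\infty$.

1. *Optimal decisions have a sharp threshold* (Theorem 1). With $(1-\epsilon)m/h$ votes, every rule misses the top alternative with high probability. With $(1+\epsilon)m/h$ votes, the posterior identifies the whole ranking.

2. *Local MCMC is slow on typical data* (Theorem 2). For $C\ln m\le n\le m^{2-\epsilon}$, every transposition chain for the posterior needs $e^{\Omega(\min\{n,m\})}$ steps from its worst starting state. This includes the posterior version of the Diaconis–Hanlon chain. When $n=\Theta(m)$, the bound also holds for chains that rearrange $m^{1-\epsilon}$ alternatives per step.

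3. *A factor $\ln m$ more votes makes the problem easy* (Theorem 3). From $(1+\epsilon)m\ln m/h$ votes, the ground truth is found with high probability in $O(m^2\ln^2m)$ operations.

4. *Low-degree methods need a factor of this order* (Theorem 4). Let $n\le m\ln m/(5(\theta-1)^2)$. Consider any statistic that is a sum of arbitrary functions of $m^{1-\epsilon}$ votes each. Its means under the Cayley and Hamming models differ by a vanishing fraction of its standard deviation under the latter. Yet in the Hamming model no rule finds the top alternative from this many votes.

The last result is an unconditional theorem about a restricted class of methods. It is evidence, but not a proof, that every polynomial-time rule needs $\Omega(\ln m)$ times as many votes as the Bayesian rule.

These results have a common cause. Relative to the ground truth, a Cayley vote has extra cycles at every length scale, and it carries about $h\ln m$ nats of information. Only about $h$ nats are in the fixed points. A long cycle becomes visible only after all of its alternatives have been placed correctly.

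**Related Work and Discussions.** For the Kendall-tau distance with fixed dispersion, $O(\log m)$ votes determine the ground truth and simple rules find it (Caragiannis et al., 2016). On data from that model the maximum likelihood estimator can be computed in polynomial time (Braverman and Mossel, 2009). For $L_\alpha$ distances, Alimohammadi and Asgari (2025) estimate the ground truth by bipartite matching.

The Cayley model appears in Fligner and Verducci (1986). Irurozki et al. (2018) give exact and heuristic methods for fitting it, and maximizing its likelihood is NP-hard in the worst case (Cunha et al., 2024). We know of no earlier determination of its sample complexity, and of no lower bound on posterior mixing for typical data.

Several of our tools come from other problems.

- All-or-nothing transitions were established for sparse regression by Reeves et al. (2019).
- Studying a posterior sample through the ground truth is the planting argument of Achlioptas and Coja-Oghlan (2008). The isolated states that we find resemble those of the symmetric perceptron (Perkins and Xu, 2021).
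- The first stage of our algorithm solves a planted matching problem (see Ding et al., 2023).
- The low-degree method is developed in Hopkins (2018). Our notion of degree follows Brennan et al. (2021) and Kunisky (2025), and Rush et al. (2023) used the method to compare two planted models. Its predictions for general algorithms can fail (Buhai et al., 2025).
- Our estimates rely on the character bounds of Larsen and Shalev (2008).

Two steps are, to our knowledge, new. We build traps for Markov chains from the posterior of a subset of the voters. We also write a Cayley vote as a signed perturbation of a partly hidden Hamming vote, which restores orthogonality even though the ground truth is unknown in both models.

## 2 PRELIMINARIES

We identify both the alternatives and the positions with $[m]$. A ranking is a permutation $W\in S_m$, where $W(x)$ is the alternative at position $x$. Let $\mathrm{cyc}(\sigma)$ and $\mathrm{fix}(\sigma)$ be the numbers of cycles and fixed points of $\sigma$. The Cayley distance between $V$ and $W$ is $m-\mathrm{cyc}(W^{-1}V)$, and the Hamming distance is $m-\mathrm{fix}(W^{-1}V)$. At most $m^d$ rankings are at Hamming distance exactly $d$ from $W$.

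Throughout, $\varphi\in(0,1)$ is fixed and
$$\theta=1/\varphi,\qquad \eta=\theta-1,\qquad h=\theta\ln\theta-\theta+1 .$$
The parameters $\epsilon,\delta\in(0,1)$ are also fixed, and implicit constants may depend on $\varphi,\epsilon,\delta$. We write *w.h.p.* for "with probability tending to 1 as $m\to\infty$". Densities, inner products and norms on $S_m$ are taken with respect to the uniform distribution.

For fixed $s\ge1$, define the densities
$$p_s(\sigma)=\frac{s^{\mathrm{cyc}(\sigma)}}{Z_m(s)},\qquad q(\sigma)=\frac{\theta^{\mathrm{fix}(\sigma)}}{z_m},$$
where
$$Z_m(s)=\prod_{i=1}^m\Big(1+\frac{s-1}{i}\Big)=\Theta(m^{s-1}),\qquad z_m=\sum_{k=0}^m\frac{\eta^k}{k!}.$$

**Definition 1.** *In the* Cayley model, *the ground truth $W$ is uniform on $S_m$ and the profile is $R=(V_1,\dots,V_n)$ with $V_i=W\sigma_i$. The $\sigma_i$ are i.i.d. with density $p_\theta$ and independent of $W$. The* Hamming model *uses the density $q$ instead.*

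In both models $\Pr(V|W)$ is proportional to $\varphi$ raised to the distance between $V$ and $W$. Under the *exact Top-1 loss*, the decision $a$ has loss 0 if $a=W(1)$ and loss 1 otherwise. The *mixing time* of a Markov chain is the least $t$ such that, from every starting state, its distribution after $t$ steps is within variation distance $1/4$ of the stationary distribution.

The density $p_s$ is the Ewens distribution. We recall two of its standard properties (see Pitman, 2006).

**Lemma 1.** *Let $\sigma$ have density $p_s$.*

*(i) Condition on the values of $\sigma$ at $t$ points, and let $x$ be another point. Then $\sigma(x)$ takes the unique value that closes a cycle with probability $s/(m-t-1+s)$, and each other unused value with probability $1/(m-t-1+s)$.*

*(ii) Let $A\subseteq[m]$ have size $d$. Let $\sigma_A$ be obtained by deleting the points outside $A$ from the cycles of $\sigma$, and let $c_A$ count the cycles that miss $A$. Then $\sigma_A$ has the Ewens distribution on $A$ with parameter $s$, and it is independent of $c_A$. Moreover, $c_A$ is a sum of independent Bernoulli variables with means $s/(s+i-1)$, for $d<i\le m$.*

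Let $\chi_\lambda$ be the irreducible character of $S_m$ indexed by the partition $\lambda$, and let $\dim\lambda$ be its dimension. Let $\lambda_1$ and $\lambda_1'$ be the lengths of the first row and first column of $\lambda$. A class function has an expansion $g=\sum_\lambda\hat g(\lambda)\chi_\lambda$, and for uniform $\sigma$,
$$\mathbb E[g(\sigma)g'(\pi\sigma)]=\sum_\lambda\hat g(\lambda)\hat g'(\lambda)\frac{\chi_\lambda(\pi)}{\dim\lambda}.\tag{1}$$
Recall that $\chi_{(m)}=1$ and $\chi_{(m-1,1)}=\mathrm{fix}-1$. We use the following known results.

**Lemma 2.**

*(i) (Larsen and Shalev, 2008) For large $m$ and all $\pi$ and $\lambda$, we have $|\chi_\lambda(\pi)|\le(\dim\lambda)^{\alpha+\delta}$ with $\alpha=\log_m\mathrm{cyc}(\pi)$. If $\pi$ has no fixed point, the same holds with $\alpha=1/2$.*

*(ii) (Rasala, 1977) Let $k(\lambda)=m-\max\{\lambda_1,\lambda_1'\}$. If $\dim\lambda\le m^{O(1)}$, then $k(\lambda)=O(1)$. If $k(\lambda)$ is bounded, then $\dim\lambda=\Theta(m^{k(\lambda)})$.*

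*(iii) (See Stanley, 1999, Chapter 7) We have*
$$s^{\mathrm{cyc}}=\sum_\lambda\frac{\dim\lambda}{m!}\prod_{(i,j)\in\lambda}(s+j-i)\,\chi_\lambda .$$
*The average of $\chi_\lambda$ over a subgroup $S_u$ equals the number of standard tableaux of shape $\lambda$ with $1,\dots,u$ in the first row.*

Call a sequence of class functions $g$ *tame* if $\|g\|\le m^{O(1)}$ and, for every fixed $k$:

- $\hat g(\lambda)=O(1)$ when $1\le m-\lambda_1\le k$;
- $\hat g(\lambda)=O(1/m)$ when $m-\lambda_1'\le k$.

**Lemma 3.** *The functions $p_s$, $\mathrm{cyc}$ and $q$ are tame. For tame $g,g'$, let*
$$T(\pi)=\sum_{\lambda:\,\lambda_1\le m-2}|\hat g(\lambda)\hat g'(\lambda)|\,\frac{|\chi_\lambda(\pi)|}{\dim\lambda}.$$
*For large $m$:*

*(i) $T(\pi)\le m^{-1+\delta}$ if $\pi$ has no fixed point;*

*(ii) $T(\pi)\le m^{\delta}(\mathrm{cyc}(\pi)/m)^2$ if $\mathrm{cyc}(\pi)\le m^{1-\delta}$.*

**Proof:** Fix $k$ and consider the product in Lemma 2(iii). A first row of length $m-k$ contributes $O((m-k)!\,m^{s-1})$. A first column of that length contributes $O((m-k)!\,m^{-s-1})$ in absolute value. The other $k$ cells contribute $O(1)$. Hence $\hat p_s(\lambda)$ is $O(1)$ in the first case and $O(m^{-2s})$ in the second.

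For $\mathrm{cyc}$, differentiate at $s=1$. When $\lambda\ne(m)$, this deletes the vanishing factor of the cell $(2,1)$, and the two bounds become $O(1)$ and $O(m^{-2})$.

For $q$ we have $\|q\|=O(1)$. Expanding $\theta^{\mathrm{fix}(\sigma)}=\sum_A\eta^{|A|}\mathbf 1[\sigma\text{ fixes }A\text{ pointwise}]$ and using Lemma 2(iii) gives
$$|\hat q(\lambda)|\le\dim\lambda\sum_{i\ge m-\lambda_1}\eta^i/i!.$$
This is superpolynomially small when $m-\lambda_1'$ is bounded.

We now bound $T$. By Lemma 2(i), $|\chi_\lambda(\pi)|/\dim\lambda\le(\dim\lambda)^{-\beta}$, where $\beta=1/2-\delta/4$ in case (i) and $\beta=1-\log_m\mathrm{cyc}(\pi)-\delta/4\ge3\delta/4$ in case (ii). For a large constant $M$, the terms with $\dim\lambda\ge m^M$ sum to at most $\|g\|\|g'\|m^{-M\beta}\le m^{-2}$.

By Lemma 2(ii), only $O(1)$ terms remain. Those with a long first column contribute $O(m^{-2})$. Those with a long first row have dimension $\Omega(m^2)$ and contribute $O(m^{-2\beta})$. Thus $T(\pi)=O(m^{-2\beta})$, which proves both bounds. □

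The next lemma compares two candidate ground truths. Write $p_W(V)=p_\theta(W^{-1}V)$.

**Lemma 4.** *Suppose $U$ and $W$ differ in $d\ge2$ positions and agree in $j=m-d$.*

*(i) $\langle p_U,p_W\rangle\le(m/d)^{\eta^2}(1+O(d^{-1+\delta}))$.*

*(ii) $\langle\sqrt{p_U},\sqrt{p_W}\rangle\le d^{-b}$ for a constant $b>0$ that depends only on $\varphi$.*

*(iii) If $j\le m/2$ and $V$ has density $p_W$, then $\mathbb E\,\mathrm{cyc}(U^{-1}V)=\sum_{i\le m}1/i+O((j+m^\delta)/m)$.*

**Proof:** Let $\pi=U^{-1}W$, let $A$ be the set of points that it moves, and let $\sigma=W^{-1}V$. Following $\pi\sigma$ from a point of $A$ until it returns to $A$ shows that
$$\mathrm{cyc}(\sigma)=c_A+\mathrm{cyc}(\sigma_A),\qquad \mathrm{cyc}(\pi\sigma)=c_A+\mathrm{cyc}(\pi_A\sigma_A).$$
Since $\pi_A$ has no fixed point, (1) and Lemma 3(i) give, for tame $g,g'$ and uniform $\rho\in S_d$,
$$\mathbb E[g(\rho)g'(\pi_A\rho)]=\mathbb Eg\cdot\mathbb Eg'+O(d^{-1+\delta}).\tag{2}$$

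(i) By Lemma 1(ii) with $s=1$, the inner product equals the left side of (2) for $g=g'=p_\theta$, multiplied by
$$\prod_{i=d+1}^m\frac{1+(\theta^2-1)/i}{(1+\eta/i)^2}\le\prod_{i=d+1}^m\Big(1+\frac{\eta^2}i\Big)\le(m/d)^{\eta^2}.$$

(ii) Here the contribution of $c_A$ cancels against the normalization. By (2) with $g=g'=p_{\sqrt\theta}$, the inner product is
$$O\big(Z_d(\sqrt\theta)^2/Z_d(\theta)\big)=O\big(d^{-(\sqrt\theta-1)^2}\big).$$
It depends only on $\pi_A$, and it is less than 1 because $p_U\ne p_W$. Decreasing $b$ therefore covers the finitely many small values of $d$.

(iii) By Lemma 1(ii) and (2) with $g=p_\theta$ and $g'=\mathrm{cyc}$, the mean is
$$\sum_{i=d+1}^m\frac{\theta}{\theta+i-1}+\sum_{i=1}^d\frac1i+O(d^{-1+\delta}).$$
This has the stated form when $d\ge m/2$. □

Our last tool bounds the joint distribution of the ground truth and a posterior sample.

**Lemma 5.** *Let $W$ have any prior, and let the data have density $\Lambda_W$ with respect to a reference probability measure. Let $W'$ be a sample from the posterior. For every set $\mathcal E$ of pairs,*
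$$\Pr[(W,W')\in\mathcal E]^2\le\mathbb E_{U,U'}\big[\mathbf 1_{\mathcal E}(U,U')\langle\Lambda_U,\Lambda_{U'}\rangle\big],$$
*where $U$ and $U'$ are independent samples from the prior.*

**Proof:** Let $M=\mathbb E_U\Lambda_U$ and $N=\mathbb E_{U,U'}[\mathbf 1_{\mathcal E}\Lambda_U\Lambda_{U'}]\le M^2$. The probability equals the reference expectation of $N/M$, and $N/M\le\sqrt N$. Apply Jensen's inequality. □

The probability that any rule names $W(1)$ is at most
$$\mathbb E\max_a\Pr(W(1)=a\mid\text{data})\le\Pr[W'(1)=W(1)]^{1/2}=\Big(\frac{\mathbb E\,\mathrm{fix}(W^{-1}W')}{m}\Big)^{1/2}.\tag{3}$$
The equality holds because both of our models are invariant under relabeling the positions.

## 3 THRESHOLD FOR BAYESIAN DECISIONS

We first determine how many votes are needed when computation is free.

**Theorem 1.** *In the Cayley model:*

*(i) If $n\le(1-\epsilon)m/h$, then every rule has expected exact Top-1 loss at least $1-m^{-1/2+o(1)}$.*

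*(ii) If $n\ge(1+\epsilon)m/h$, then w.h.p. the posterior probability of the ground truth is $1-o(1)$.*

**Proof:** Let $\Lambda_U=\prod_ip_U(V_i)$. By Lemma 1(ii) with $A=\emptyset$, each $\ln p_W(V_i)$ has mean $h\ln m+O(1)$ and variance $O(\ln m)$. Hence
$$\mathbb E\ln\Lambda_W=n(h\ln m+O(1)),\qquad\mathrm{Var}(\ln\Lambda_W)=O(n\ln m).\tag{4}$$

Part (i) follows from (3) and the next lemma, since $\delta$ is arbitrary.

**Lemma 6.** *If $n\le(1-\epsilon)m/h$ and $W'$ is a posterior sample, then $\Pr[\mathrm{fix}(W^{-1}W')\ge m^\delta]=O(1/m)$.*

**Proof:** Let $\alpha=\epsilon/4$. Two independent uniform rankings $U,U'$ agree in exactly $j$ positions with probability at most $1/j!$. When $m^\delta\le j\le(1-\alpha)m$, Lemma 4(i) gives
$$\langle\Lambda_U,\Lambda_{U'}\rangle\le\exp\Big(\frac{n\eta^2j}{\alpha m}+O(nm^{-1+\delta})\Big)=e^{O(j)}.$$
By Lemma 5, this range of $j$ has superpolynomially small probability.

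It remains to consider the event that $W$ and $W'$ differ in fewer than $\alpha m$ positions. By (4) and Chebyshev's inequality, $\Lambda_W\le m^{(1-\epsilon/2)m}$ except with probability $O(1/m)$. Now $\Lambda_W$ is the density of $(W,R,W')$ with respect to a distribution under which $W$ is uniform and independent of $(R,W')$. The event therefore has probability at most
$$O(1/m)+m^{(1-\epsilon/2)m}\cdot\frac{m^{\alpha m+1}}{m!}=O(1/m).\qquad\square$$

For part (ii), we treat near and far rankings separately. Let $N_r(W)$ be the set of rankings other than $W$ that differ from $W$ in at most $r$ positions.

**Lemma 7.** *Let $r\ge2$, and suppose $d/\ln d\le bn/(2\ln m)$ for all $2\le d\le r$. Then w.h.p.*
$$\sum_{U\in N_r(W)}\Lambda_U/\Lambda_W\le2^{-bn/2}.$$
*The hypothesis holds in particular when $r\le bn/(3\ln m)$.*

**Proof:** The hypothesis says that $m^d\le d^{bn/2}$, and it forces $n\to\infty$. By Lemma 4(ii), the expected square root of the sum is at most
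$$\sum_{d=2}^rm^dd^{-bn}\le\sum_{d\ge2}d^{-bn/2}=O(2^{-bn/2}).$$
The claim follows from Markov's inequality. □

Let $n\ge(1+\epsilon)m/h$ and $\alpha=\min\{1/2,b/(3h)\}$. For large $m$, Lemma 7 applies with $r=\lfloor\alpha m\rfloor$. So the rankings in $N_r(W)$ have posterior probability $o(1)$ w.h.p.

For every other $U\ne W$, Lemma 4(i) gives $\mathbb E[\Lambda_U\mid W]=\langle p_U,p_W\rangle^n\le e^{O(n)}$. By Markov's inequality, these $\Lambda_U$ sum to at most $m!\,e^{O(n)}$ w.h.p. By (4), w.h.p. $\Lambda_W=\exp((1+o(1))nh\ln m)$. Since $nh\ge(1+\epsilon)m$, the ratio tends to 0. □

**Remarks:** Above the threshold, for any loss with values in $[0,1]$, the Bayesian decision has expected loss within $o(1)$ of that of a decision maker who knows $W$. Finding one alternative and finding the whole ranking thus take asymptotically the same number of votes.

## 4 MARKOV CHAINS FOR THE CAYLEY MODEL

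Call a Markov chain on rankings *$r$-local* if each step changes at most $r$ positions. Its transition probabilities may depend on the profile in any way, and it need not be reversible. Metropolis chains that use arbitrary or adjacent transpositions are 2-local.

**Theorem 2.** *There is a constant $c>0$, depending only on $\varphi$, with the following property. Suppose that*
$$2\le r\le cn/\ln m\qquad\text{and}\qquad nr\le m^{2-\epsilon}.$$
*Then w.h.p. over profiles from the Cayley model, every $r$-local chain with stationary distribution $\Pr(\cdot|R)$ has mixing time at least $e^{c\min\{n,m\}}$.*

**Proof:** Let $n_0=\min\{n,\lfloor m/(2h)\rfloor\}$, and sample $W'$ from the posterior given only the first $n_0$ votes. We show that $W'$ has small posterior probability but is hard to leave.

Given $R$, the rankings $W$ and $W'$ are independent. So $\mathbb E\Pr(W'|R)=\Pr[W'=W]$, which is $o(1)$ by Lemma 6. Hence $\Pr(W'|R)=o(1)$ w.h.p.

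**Claim 1.** *W.h.p., $\sum_{U\in N_r(W')}\Pr(U|R)/\Pr(W'|R)\le2^{-bn_0/4}$.*

**Proof:** The tuples $(W',V_1,\dots,V_{n_0})$ and $(W,V_1,\dots,V_{n_0})$ have the same distribution. We also have $r\le bn_0/(3\ln m)$. If $n_0=n$, this holds by taking $c\le b/3$. Otherwise $n=\Omega(m)$, so $r=O(m^{1-\epsilon})$ and it holds for large $m$. By Lemma 7, w.h.p.
$$\sum_{U\in N_r(W')}\ \prod_{i\le n_0}\frac{p_U(V_i)}{p_{W'}(V_i)}\le2^{-bn_0/2}.\tag{5}$$
This proves the claim if $n=n_0$, so assume $n>n_0$.

By Lemma 6, w.h.p. $W$ and $W'$ agree in at most $m^{\epsilon/2}$ positions. Condition on such a pair. The remaining votes are i.i.d. with density $p_W$. Fix $U\in N_r(W')$, and for $i>n_0$ let
$$X_i=\mathrm{cyc}(U^{-1}V_i)-\mathrm{cyc}(W'^{-1}V_i).$$
Both $U$ and $W'$ agree with $W$ in at most $m^{\epsilon/2}+r\le m/2$ positions. Lemma 4(iii) with $\delta=\epsilon/2$ gives
$$\mathbb E\sum_iX_i=O\big(n(r+m^{\epsilon/2})/m\big)=O(m^{1-\epsilon/2}).$$

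For any fixed ranking $U'$, the Cauchy–Schwarz and Markov inequalities give
$$\Pr[\mathrm{cyc}(U'^{-1}V_i)\ge t]\le\|p_\theta\|\,\big(Z_m(e)e^{-t}\big)^{1/2}=m^{O(1)}e^{-t/2}.$$
So each $X_i$ has subexponential norm $O(\ln m)$. For any fixed $\gamma>0$, Bernstein's inequality yields
$$\Pr\Big[\sum_iX_i\ge\gamma m\Big]\le\exp\Big(-\Omega\Big(\min\Big\{\frac{m^2}{n\ln^2m},\frac m{\ln m}\Big\}\Big)\Big)\le\exp\Big(-\Omega\Big(\frac{rm^\epsilon}{\ln^2m}\Big)\Big).$$
There are at most $m^{r+1}$ choices of $U$. Hence w.h.p. the remaining votes multiply every term of (5) by at most $\theta^{\gamma m}$. Choose $\gamma$ so that this is at most $2^{bn_0/4}$. □

Let $P$ be the transition matrix of the chain. Stationarity implies $\Pr(W'|R)P(W',U)\le\Pr(U|R)$ for every $U$. By Claim 1, the chain leaves $W'$ with probability at most $2^{-bn_0/4}$ per step. Started at $W'$, it therefore stays there for $\lfloor2^{bn_0/4}/4\rfloor$ steps with probability at least $3/4$. During this time its variation distance from the posterior is at least $3/4-o(1)$. Since $n_0=\Omega(\min\{n,m\})$, the theorem follows. □

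**Remarks:** For $n\le m/(2h)$, the trap $W'$ is itself a sample from the full posterior. In that part of the theorem's range, almost all posterior mass lies on states that the chain cannot leave for $e^{\Omega(n)}$ steps. For larger $n$, we only prove that bad starting states exist.

## 5 AN EFFICIENT ALGORITHM

Theorem 2 does not mean that the decision problem is hard throughout its range. Algorithm 1 first counts how often each alternative takes each position, which places most alternatives correctly. Longer cycles then become visible, and the algorithm uses them to correct the remaining errors.

---

**Algorithm 1** Recovering the ground truth in the Cayley model.

1. **Input:** a profile $R$, the dispersion $\varphi$, and $\epsilon$. Let $n_1=\lceil(1+\epsilon/2)m\ln m/h\rceil$ and $\ell=\lceil\ln^2m\rceil$. Fix $t\in(1,\theta)$ with $(1+\epsilon/2)(t\ln t-t+1)>h$.
2. Mark the pair $(x,a)$ if $V_i(x)=a$ for at least $tn_1/(m+\eta)$ of the first $n_1$ votes.
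3. Let $W_0$ be any ranking that contains every marked pair sharing neither its position nor its alternative with another marked pair.
4. For each of the next $m$ votes, let $\rho_i=W_0^{-1}V_i$. Let $T_{xy}$ count those votes for which $y\in\{\rho_i(x),\rho_i^2(x),\dots,\rho_i^\ell(x)\}$.
5. **return** $\widehat W$, where $\widehat W(x)=W_0(\arg\max_yT_{xy})$.

---

**Theorem 3.** *In the Cayley model with $n\ge(1+\epsilon)m\ln m/h$, Algorithm 1 uses $O(m^2\ln^2m)$ operations and returns the ground truth w.h.p.*

**Proof:** For large $m$ we have $n_1+m\le n$, and the operation count is immediate.

Let $\nu=n_1/(m+\eta)$. By Lemma 1(i), the count for $(x,a)$ is binomial, with mean $\theta\nu$ if $a=W(x)$ and mean $\nu$ otherwise. By Chernoff bounds there is a constant $\gamma>0$ such that:

- an incorrect pair is marked with probability at most $e^{-\nu(t\ln t-t+1)}\le m^{-1-\gamma}$;
- a correct pair is unmarked with probability at most $m^{-\gamma}$.

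The expected number of marking errors is at most $2m^{1-\gamma}$, and each error keeps at most two correct pairs from being selected in Step 3. So w.h.p. $\pi=W_0^{-1}W$ moves at most $m^{1-\gamma/2}$ points. Condition on such $W$ and $W_0$.

A vote in Step 4 gives $\rho=\pi\sigma$, where $\sigma$ has density $p_\theta$. Fix $x$ and $y$, and let $B$ consist of $x$, $y$ and the points moved by $\pi$. Reveal $x_k=\rho^k(x)$ for $k=1,\dots,\ell$, stopping on a return to $x$. By Lemma 1(i), each value has conditional probability $O(1/m)$ at each step. The walk therefore avoids $B$ with probability $1-O(\ell|B|/m)=1-o(1)$.

Suppose $x_1,\dots,x_{k-1}\notin B$. Then the revealed part of $\sigma$ is the path $x\to x_1\to\dots\to x_{k-1}$. The value $\pi^{-1}(y)$ lies in $B$, so it is unused, and it closes the cycle exactly when $y=\pi(x)$. Hence the first visit to $y$ occurs at step $k$ with probability $(\theta+o(1))/m$ if $y=\pi(x)$, and $(1+o(1))/m$ otherwise. Walks that have already entered $B$ contribute only $o(1/m)$.

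Summing over $k$, we find that $T_{xy}$ is binomial, with mean $(\theta+o(1))\ell$ if $y=\pi(x)$ and $(1+o(1))\ell$ otherwise. It falls on the wrong side of $(\theta+1)\ell/2$ with probability $e^{-\Omega(\ln^2m)}$. A union bound over $x$ and $y$ gives $\widehat W=W_0\pi=W$ w.h.p. □

## 6 LOWER BOUND FOR LOW-DEGREE STATISTICS

Theorems 1 and 3 differ by a factor of $\ln m$. We now show that a broad class of statistics cannot exploit the Cayley structure with a small constant times $m\ln m$ votes.

**Definition 2.** *A real function $F(a,R)$ of an alternative and a profile has* degree at most $D$ *if it is a sum of terms, each of which depends only on $a$ and on at most $D$ votes.*

The terms are arbitrary and need not be efficiently computable. Positional scores, pairwise margins and the Cayley log-likelihood of any fixed ranking have degree 1. A polynomial of degree $D$ in any number of such quantities has degree at most $D$.

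We use the subscripts $\mathrm C$ and $\mathrm H$ for the Cayley and Hamming models.

**Theorem 4.** *Let $n\le m\ln m/(5\eta^2)$ and $D\le m^{1-\epsilon}$.*

*(i) In the Hamming model, every rule has expected exact Top-1 loss $1-o(1)$.*

*(ii) Uniformly over all $F$ of degree at most $D$,*
$$\big|\mathbb E_{\mathrm C}F(W(1),R)-\mathbb E_{\mathrm H}F(W(1),R)\big|\le o(1)\sqrt{\mathrm{Var}_{\mathrm H}F(W(1),R)}.$$

To interpret this, suppose a rule finds $W(1)$ with constant probability in the Cayley model. By (i), comparing its output with $W(1)$ separates the two models. By (ii), no statistic of degree $D$ separates them, even when it is told $W(1)$.

**Proof:** *Step 1: hiding part of a Hamming vote.* Attach to each vote $V$ a set $S$ of positions, and let $Y=(S,V|_S)$. Under the reference measure, $V$ and $S$ are independent and uniform. We write $\mathbb E_0$ for its expectation, also for $n$ independent copies. Define
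$$a_W(Y)=z_m^{-1}(2\theta-1)^{\#\{x\in S:\ V(x)=W(x)\}}.$$
Averaging over $S$ gives $q(W^{-1}V)$. So $a_W$ is the density of a Hamming vote together with some side information, and $Y$ is a sufficient statistic for $W$. Note that
$$a_W\ge e^{-\eta}.\tag{6}$$

Let $z=m^{2/5}$.

**Claim 2.** *Let the prior be uniform, either on all rankings or on those with a given top alternative. Let $W'$ be a posterior sample given at most $n$ independent observations with density $a_W$. Then for all $t\ge0$,*
$$\Pr[\mathrm{cyc}(W^{-1}W')\ge t]\le\exp\big(O(z\ln m)-t/2\big).$$

**Proof:** Suppose $U$ and $U'$ agree in $j$ positions. Averaging over $S$ gives
$$z_m^2\langle a_U,a_{U'}\rangle=\mathbb E_0\prod_{x,a}\big(1+w_{xa}\mathbf 1[V(x)=a]\big).$$
Here $w_{xa}$ equals $2\theta\eta$, $\eta$ or $0$ according as both, one or neither of $U,U'$ puts $a$ at position $x$. The total weight is $w=2\eta m+2\eta^2j$.

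A uniform $V$ contains $k$ given pairs with probability at most
$$\frac{(m-k)!}{m!}\le m^{-k}e^{k^2/m}\le m^{-k}\Big(1+\frac{k^2e^k}m\Big).$$
Expanding the product therefore bounds its expectation by $e^{w/m}+O(1/m)$. Since $z_m=e^\eta-O(1/m)$,
$$\langle a_U,a_{U'}\rangle\le\exp\big((2\eta^2j+O(1))/m\big).$$
For at most $n$ observations, the inner product is thus at most $m^{O(1)}z^{j}\le m^{O(1)}z^{\mathrm{cyc}(U^{-1}U')}$.

Under either prior, $U^{-1}U'$ is uniform on $S_m$ or on the stabilizer of a point. The product formula for $Z_m$ gives $\mathbb E(ez)^{\mathrm{cyc}(U^{-1}U')}\le e^{O(z\ln m)}$. The claim follows from Lemma 5 and the bound $\mathbf 1[\mathrm{cyc}\ge t]\le e^{\mathrm{cyc}-t}$. □

In particular, $\mathbb E\,\mathrm{fix}(W^{-1}W')=O(z\ln m)$. Side information can only help a rule, so (3) proves part (i).

*Step 2: a signed perturbation.* We place the entire difference between the two models in the hidden part of the vote.

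**Claim 3.** *There are real functions $e_W(V,S)$ such that:*

*(a) $\mathbb E_S[a_W+e_W]=p_W(V)$;*

*(b) $\mathbb E_0[e_W\mid Y]=0$;*

*(c) $|\langle e_U,e_W\rangle|\le m^{O(1)}$ for all $U,W$. If $\mathrm{cyc}(U^{-1}W)\le m^{1-\delta}$ and $m$ is large, then $|\langle e_U,e_W\rangle|\le4m^{\delta}(\mathrm{cyc}(U^{-1}W)/m)^2$.*

**Proof:** Let $\Pi_S$ be conditional expectation given the values of a permutation on $S$. It is an orthogonal projection that commutes with left multiplication. Its average $\Pi=\mathbb E_S\Pi_S$ is convolution with a conjugation-invariant measure, so $\Pi\chi_\lambda=\kappa_\lambda\chi_\lambda$. By Lemma 2(iii), $\kappa_\lambda$ is the expected fraction of standard tableaux with $1,\dots,m-|S|$ in the first row.

Let $\lambda\ne(m)$, and let $J\in\{2,\dots,m\}$ be the entry in cell $(2,1)$ of a uniform standard tableau. For $k\ge2$, exchanging $k$ and $k+1$ maps tableaux with $J=k+1$ injectively to tableaux with $J=k$. So $\Pr[J=k]$ is nonincreasing, and $\Pr[J>m-|S|]\le|S|/(m-1)$. Hence $0\le\kappa_\lambda\le2/3$ for $m\ge4$.

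The function $g=p_\theta-q$ is tame and has mean zero. The expected number of fixed points is $\theta m/(m+\eta)$ under $p_\theta$ and $\theta z_{m-1}/z_m$ under $q$. Therefore
$$\hat g((m-1,1))=O(1/m).\tag{7}$$
Define
$$\tilde g=\sum_{\lambda\ne(m)}\frac{\hat g(\lambda)}{1-\kappa_\lambda}\chi_\lambda,\qquad e_W(V,S)=\big((I-\Pi_S)\tilde g\big)(W^{-1}V).$$
Property (b) is immediate, and (a) follows from $(I-\Pi)\tilde g=g$. Since $I-\Pi_S$ is an orthogonal projection, (1) gives
$$\langle e_U,e_W\rangle=\sum_{\lambda\ne(m)}\frac{\hat g(\lambda)^2}{1-\kappa_\lambda}\cdot\frac{\chi_\lambda(U^{-1}W)}{\dim\lambda}.$$
This is at most $3\|g\|^2=m^{O(1)}$ in absolute value. The second bound in (c) follows from (7) and Lemma 3(ii). □

*Step 3: an orthogonal expansion.* Condition both models on the value of $W(1)$. For $A\subseteq[n]$, let
$$u_A=\mathbb E_W\Big[\prod_{i\in A}e_W(V_i,S_i)\prod_{i\notin A}a_W(Y_i)\Big],\qquad M_A=\mathbb E_W\prod_{i\notin A}a_W(Y_i).$$
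Then $M=M_\emptyset=u_\emptyset$ is the density of the Hamming profile with side information.

By Claim 3(a), $\mathbb E_{\mathrm C}F=\sum_A\mathbb E_0[Fu_A]$. If $|A|>D$, each term of $F$ ignores some vote in $A$, so $\mathbb E_0[Fu_A]=0$ by Claim 3(b).

If $i\in A\setminus A'$, then $u_{A'}/M$ depends on the $i$-th observation only through $Y_i$. Claim 3(b) then gives $\mathbb E_0[u_Au_{A'}/M]=0$. By the Cauchy–Schwarz inequality,
$$(\mathbb E_{\mathrm C}F-\mathbb E_{\mathrm H}F)^2\le\mathbb E_{\mathrm H}[F^2]\sum_{1\le|A|\le D}\mathbb E_0[u_A^2/M].\tag{8}$$

Let $|A|=k$. By (6), $M\ge e^{-\eta k}M_A$, and $M_A$ does not depend on the observations in $A$. Integrating over those observations gives
$$\mathbb E_0[u_A^2/M]\le e^{\eta k}\,\mathbb E_0[u_A^2/M_A]=e^{\eta k}\,\mathbb E\big[\langle e_W,e_{W'}\rangle^k\big],\tag{9}$$
where $(W,W')$ is as in Claim 2 with $n-k$ observations.

*Step 4: summation.* Choose $\delta<\min\{\epsilon,1/5\}$. Claim 2 gives a constant $C$ such that, for large $m$,
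$$\mathbb E\,\mathrm{cyc}(W^{-1}W')^{2k}\le\big(C(z\ln m+k)\big)^{2k},\qquad\Pr[\mathrm{cyc}(W^{-1}W')>m^{1-\delta}]\le e^{-m^{1-\delta}/3}.$$
Combine these bounds with (9), Claim 3(c) and $\binom nk\le(en/k)^k$. For a constant $C'$, the sum in (8) is at most
$$\sum_{k=1}^D\Big(C'\,n\,m^{\delta-2}\,\frac{z^2\ln^2m+k^2}{k}\Big)^k+m^{O(D)}e^{-m^{1-\delta}/3}.$$
Each base is $O\big(m^{\delta-1}\ln m\,(m^{4/5}\ln^2m+m^{1-\epsilon})\big)=o(1)$. The last term is $o(1)$ because $\delta<\epsilon$. So the sum in (8) is $o(1)$.

Averaging over $W(1)$ and replacing $F$ by $F-\mathbb E_{\mathrm H}F$ proves part (ii). □

The theorem has a direct consequence for methods that assign a score to each alternative. The indicator vector of a single winner has squared length 1, which motivates the normalization below.

**Corollary 1.** *Let $n$ and $D$ be as in Theorem 4. If $F$ has degree at most $D$ and $\mathbb E_{\mathrm H}\sum_aF(a,R)^2\le1$, then $\mathbb E_{\mathrm C}F(W(1),R)=o(1)$.*

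**Proof:** Work in the Hamming model with side information. By the Cauchy–Schwarz inequality and Claim 2,
$$|\mathbb E_{\mathrm H}F(W(1),R)|\le\Pr[W'(1)=W(1)]^{1/2}=o(1).$$
Also $\mathrm{Var}_{\mathrm H}F(W(1),R)\le1$, so Theorem 4(ii) gives the result. □

**Remarks:** The range of degrees is nearly optimal. Take $D=\lceil2m/h\rceil\le n$, and let $F(\cdot,R)$ be the indicator of the Bayesian winner computed from the first $D$ votes. It satisfies the normalization, and Theorem 1 gives $\mathbb E_{\mathrm C}F(W(1),R)=1-o(1)$. Note also that the normalization in Corollary 1 is taken under the Hamming model. We do not prove the analogous statement with a normalization under the Cayley model.

## 7 SUMMARY AND FUTURE WORK

For the Cayley model with fixed dispersion and uniform prior, optimal Bayesian decisions change from failure to exact recovery at $m/h$ votes. Local Markov chains mix slowly on typical profiles on both sides of this threshold. A polynomial-time algorithm succeeds with a factor $(1+\epsilon)\ln m$ more votes. Below a smaller constant times $m\ln m$ votes, statistics of degree $m^{1-\epsilon}$ cannot separate the model from one in which the decision is impossible.

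Several questions remain. The constants in Theorems 3 and 4 do not match, and we conjecture that $m\ln m/h$ is the threshold for polynomial-time recovery. Can hardness below it be derived from a standard cryptographic assumption? Is the Metropolis chain also slow from a uniformly random start, and does it mix rapidly when $n=O(\log m)$? More generally, which distances between rankings allow optimal Bayesian decisions to be computed efficiently on data from the model?

## References

Dimitris Achlioptas and Amin Coja-Oghlan. Algorithmic barriers from phase transitions. In *Proc. FOCS*, 2008.

Yeganeh Alimohammadi and Kiana Asgari. Mallows model with learned distance metrics: Sampling and maximum likelihood estimation. arXiv:2507.08108, 2025.

Hossein Azari Soufiani, David C. Parkes, and Lirong Xia. A statistical decision-theoretic framework for social choice. In *Proc. NIPS*, 2014.

Mark Braverman and Elchanan Mossel. Sorting from noisy information. arXiv:0910.1191, 2009.

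Matthew Brennan, Guy Bresler, Samuel B. Hopkins, Jerry Li, and Tselil Schramm. Statistical query algorithms and low-degree tests are almost equivalent. In *Proc. COLT*, 2021.

Rares-Darius Buhai, Jun-Ting Hsieh, Aayush Jain, and Pravesh K. Kothari. The quasi-polynomial low-degree conjecture is false. In *Proc. FOCS*, 2025.

Ioannis Caragiannis, Ariel D. Procaccia, and Nisarg Shah. When do noisy votes reveal the truth? *ACM Transactions on Economics and Computation*, 4(3), 2016.

Luís Cunha, Thiago Lopes, and Arnaud Mary. Complexity and algorithms for Swap median and relation to other consensus problems. arXiv preprint, 2024.

Persi Diaconis and Phil Hanlon. Eigenanalysis for some examples of the Metropolis algorithm. *Contemporary Mathematics*, 138:99–117, 1992.

Jian Ding, Yihong Wu, Jiaming Xu, and Dana Yang. The planted matching problem: Sharp threshold and infinite-order phase transition. *Probability Theory and Related Fields*, 187, 2023.

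Michael A. Fligner and Joseph S. Verducci. Distance based ranking models. *Journal of the Royal Statistical Society, Series B*, 48(3):359–369, 1986.

Samuel B. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

David Hughes, Kevin Hwang, and Lirong Xia. Computing optimal Bayesian decisions for rank aggregation via MCMC sampling. In *Proc. UAI*, 2015.

Ekhine Irurozki, Borja Calvo, and Jose A. Lozano. Sampling and learning Mallows and generalized Mallows models under the Cayley distance. *Methodology and Computing in Applied Probability*, 20, 2018.

Dmitriy Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. *Annals of Statistics*, 53, 2025.

Michael Larsen and Aner Shalev. Characters of symmetric groups: Sharp bounds and applications. *Inventiones Mathematicae*, 174:645–687, 2008.

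Will Perkins and Changji Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. In *Proc. STOC*, 2021.

Jim Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.

Richard Rasala. On the minimal degrees of characters of $S_n$. *Journal of Algebra*, 45:132–181, 1977.

Galen Reeves, Jiaming Xu, and Ilias Zadik. The all-or-nothing phenomenon in sparse linear regression. In *Proc. COLT*, 2019.

Cynthia Rush, Fiona Skerman, Alexander S. Wein, and Dana Yang. Is it easier to count communities than find them? In *Proc. ITCS*, 2023.

Richard P. Stanley. *Enumerative Combinatorics*, volume 2. Cambridge University Press, 1999.

Valeria Vitelli, Øystein Sørensen, Marta Crispino, Arnoldo Frigessi, and Elja Arjas. Probabilistic preference learning with the Mallows rank model. *Journal of Machine Learning Research*, 18:1–49, 2018.
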